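\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{C_{\mathrm{coop}}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{The Capacity of Symmetric, Single Receiver Gaussian C-RAN Downlinks to Within 0.03 Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar Gaussian Cloud Radio Access Network (C-RAN) downlink with $M$ relays and one receiver is considered, where all relays have the same channel gain, power and fronthaul capacity. The capacity is determined to within $0.03$ bit per real channel use, and to within six percent, uniformly in all parameters. It is determined exactly at $M-2$ fronthaul capacities that lie strictly between the regime where Marton's coding was known to be optimal and the regime of full cooperation. The lower bound is obtained by giving every codeword of a Marton code to $k$ relays. The upper bound is obtained by transporting the channel output to a Gaussian vector.
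\end{abstract}

\section{Introduction}
In the downlink of a Cloud Radio Access Network (C-RAN), a central unit drives a group of relays through fronthaul links, and the capacity of these links limits how coherently the relays can transmit. The central unit may share messages, or parts of them, with subsets of the relays \cite{ZG11,DY14}, or it may compress the desired channel inputs \cite{PSSS13}. It may also select correlated codewords by Marton's method and describe them to the relays \cite{LK14,WWZ16}. For general Gaussian C-RANs, the capacity approximations in \cite{WWZ16,GHK19} have gaps that grow with the number of relays. With $M$ relays and one user, both are $\frac12\log_2M+O(1)$ bits.

We treat the symmetric Gaussian network with one user, in which each relay has power $P$ and a link of capacity $C$. Two-relay networks were studied in \cite{TK07,KLC15,SK16}. The work closest to ours is by Saeedi Bidokhti, Kramer and Shamai \cite{SKS17}. Their Theorem~5 shows that Marton's coding achieves the capacity if $C\le C_C$ or $C_L\le C\le C_U$, for explicit thresholds $C_C,C_L,C_U$. Full cooperation is optimal above a larger threshold $\Cc$. A codeword common to all relays is added to Marton's coding in \cite{KLC15,SK16} for two relays and in \cite{DSS22} for three. We know of no published capacity result with $C_U<C<\Cc$.

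Our main interest is this interval. We find link capacities
\[
C_U=\Gamma_1<\Gamma_2<\dots<\Gamma_M=\Cc
\]
such that, at $C=\Gamma_k$, it is optimal to give each codeword of a Marton code to exactly $k$ relays. The two known optimal schemes are the cases $k=1$ and $k=M$, and the other $M-2$ points are new. Between consecutive points we do not determine the capacity exactly, but our bounds differ by less than $0.03$ bit and their ratio exceeds $0.94$. The bounds meet outside the interval, so these two estimates hold for all $M$, $P$ and $C$.

Section~\ref{sec:prel} fixes the notation and the model. The code is described in Section~\ref{sec:lb} and the converse in Section~\ref{sec:ub}. Section~\ref{sec:main} compares the two and contains the main result, Theorem~\ref{thm:main}.

\section{Preliminaries and Problem Setup}\label{sec:prel}
\subsection{Notation}
Logarithms are natural, and rates are in nats unless bits are specified. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $\M=\{1,\dots,M\}$. For $\S\subseteq\M$ we put $V_\S=(V_j)_{j\in\S}$ and
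\[
I(V_\S)=\sum_{j\in\S}h(V_j)-h(V_\S).
\]
For $a,\nu\in(0,1)$, the binary divergence is
\[
D(a\|\nu)=a\log\frac a\nu+(1-a)\log\frac{1-a}{1-\nu}.
\]
We extend it by $D(1\|\nu)=-\log\nu$ for $0<\nu\le1$, and by $D(a\|1)=\infty$ for $a<1$.

\subsection{Model}
The model is the symmetric Gaussian C-RAN of \cite{SKS17}, with $M\ge2$, $P>0$ and $C\ge0$. A message $W$ is uniform on $\lceil e^{nR}\rceil$ values. Relay $m$ is given a function $W_m$ of $W$ and transmits a function $X_m^n\in\mathbb R^n$ of $W_m$, subject to
\begin{equation}\label{eq:constraints}
H(W_m)\le nC,\qquad \E\|X_m^n\|^2\le nP,\qquad m\in\M.
\end{equation}
The receiver estimates $W$ from
\begin{equation}
Y^n=S^n+Z^n,\qquad S^n=\sum_{m=1}^MX_m^n,
\end{equation}
where $Z^n$ is a standard Gaussian vector independent of $W$. The capacity $C^{(M)}$ is the supremum of the rates $R$ for which the error probability can be made to vanish as $n\to\infty$. Our codes also satisfy the stricter form of \eqref{eq:constraints} in which $W_m$ takes at most $e^{nC}$ values and every codeword obeys the power limit. The results therefore hold under either form.

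Let $\Cc=\frac12\log(1+M^2P)$. Sending the whole message to every relay, and noting that $\E\|S^n\|^2\le nM^2P$, gives
\begin{equation}\label{eq:trivial}
\min\{C,\Cc\}\le C^{(M)}\le\Cc.
\end{equation}

\section{A Lower Bound}\label{sec:lb}
We build a Marton code with $M$ codewords and let each relay transmit the average of $k$ of them. These $k$ codewords are correlated, so they are cheaper to describe jointly than separately. Enumerating jointly typical tuples for this purpose is an idea from \cite{LK14,WWZ16}. Our contribution is the sharing pattern and the distribution that make it optimal.

Fix $k\in\{1,\dots,M-1\}$ and $\nu\in(0,1)$, and set
\[
a=\frac kM,\qquad \gamma=\frac{(1-a)\nu}{a(1-\nu)},\qquad d=\frac{MP\nu}{\gamma}.
\]
Let $V_\M$ be centered Gaussian with the positive definite covariance matrix $d\,(\mathbf I+\frac{\gamma-1}M\mathbf J)$, where $\mathbf J$ is the all-ones matrix. With indices taken modulo $M$, define
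\begin{equation}\label{eq:window}
\B_m=\{m,\dots,m+k-1\},\qquad X_m=\frac1k\sum_{j\in\B_m}V_j.
\end{equation}
Each $j$ lies in exactly $k$ of the sets $\B_m$, and so the channel output is $Y=\sum_jV_j+Z$. Write $I_j$ for the common value of $I(V_\S)$ over sets of size $j$, with $I_0=0$.

Any $j$ components of $V_\M$ have covariance determinant $d^j(1+(\gamma-1)j/M)$, and their sum has variance $jd(1+(\gamma-1)j/M)$. Since $1+(\gamma-1)a=a\gamma/\nu=(1-a)/(1-\nu)$, we obtain $\E X_m^2=P$ and
\begin{align}
I(V_\M;Y)&=\tfrac12\log(1+M^2P\nu),\label{eq:eval1}\\
aI_M-I_k&=\tfrac12\log\tfrac{1-a}{1-\nu}-\tfrac a2\log\gamma=\tfrac12D(a\|\nu).\label{eq:eval2}
\end{align}

\subsubsection{Codebook construction}
Codebook $j\in\M$ has $L=\lceil e^{nB}\rceil$ codewords $v_j^n(t_j)$, where $B$ is an auxiliary rate. For each relay $m$, form the list $\mathcal L_m$ of all index tuples $t_{\B_m}$ whose $k$ codewords are jointly typical. Assign to the messages distinct tuples $t=(t_1,\dots,t_M)$ whose $M$ codewords are jointly typical.

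\subsubsection{Encoding}
The source looks up the tuple $t$ of its message and tells relay $m$ the position of $t_{\B_m}$ in $\mathcal L_m$.

\subsubsection{Relay mapping}
Relay $m$ transmits $\frac1k\sum_{j\in\B_m}v_j^n(t_j)$.

\subsubsection{Decoding}
The receiver searches for a unique tuple $t$ whose codewords pass a typicality test with $y^n$.

Appendix~\ref{ap:ach} specifies the tests and shows that a reliable code of this form exists if $R>0$ and
\begin{equation}\label{eq:B}
R+I_M<MB<I(V_\M;Y)+I_M,\qquad kB-I_k<C.
\end{equation}
A suitable $B$ exists exactly when $R<I(V_\M;Y)$ and $aR+aI_M-I_k<C$. By \eqref{eq:eval1} and \eqref{eq:eval2}, this proves the next theorem for $k<M$. The case $k=M$ follows from \eqref{eq:trivial}.

\begin{theorem}\label{thm:lb}
Let $k\in\M$ and $a=k/M$. We have $C^{(M)}\ge R$ if, for some $\nu\in(0,1]$,
\begin{align}
R&\le\tfrac12\log(1+M^2P\nu),\label{eq:lb1}\\
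aR&\le C-\tfrac12D(a\|\nu).\label{eq:lb2}
\end{align}
\end{theorem}

Let $R^{(k)}$ be the supremum of the rates that Theorem~\ref{thm:lb} gives for a fixed $k$.

\begin{remark}
If $\nu=(1+(M-1)\rho)/M$, then $MD(\frac1M\|\nu)=-\log[(1-\rho)^{M-1}(1+(M-1)\rho)]$. For $k=1$, a value $\nu<1/M$ is worse than $\nu=1/M$ in both constraints. Hence $R^{(1)}$ is the rate of \cite[Theorem~3]{SKS17}.
\end{remark}

\section{An Upper Bound}\label{sec:ub}
As in \cite{KLC15,SK16,SKS17}, we follow Ozarow \cite{Oz80} in degrading the output and applying the entropy power inequality. We then map the degraded output to a Gaussian vector and bound the correlation of each input with that vector. Transport methods were applied to a different relay channel in \cite{BWO20}.

\begin{theorem}\label{thm:ub}
If $0<r\le R<C^{(M)}$, then
\begin{equation}\label{eq:ub}
(e^{2R}-1)(1-e^{-2r})\le M^2P\left(1-e^{-2C+2(R-r)/M}\right).
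\end{equation}
In particular, the choice $r=R$ gives
\begin{equation}\label{eq:sinh}
C^{(M)}\le\arsinh\left(\tfrac M2\sqrt{P(1-e^{-2C})}\right).
\end{equation}
\end{theorem}

The proof rests on the following lemma, which is proved in Appendix~\ref{ap:transport}.

\begin{lemma}\label{lem:transport}
Let $S^n$ take finitely many values in $\mathbb R^n$. Let $U^n=S^n+\sigma Z^n$, where $\sigma>0$ and $Z^n$ is an independent standard Gaussian vector, and write $I(S^n;U^n)=nr$. There is a function $G^n$ of $U^n$ that is a standard Gaussian vector and satisfies
\[
\E\langle S^n,G^n\rangle\ge2n\sigma\sinh r.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Fano's inequality, some code satisfying \eqref{eq:constraints} has $H(S^n)\ge I(S^n;Y^n)\ge nR$. Obtain $U^n$ from $Y^n$ by adding independent white Gaussian noise of variance $\sigma^2-1$. The information $I(S^n;U^n)$ is continuous in $\sigma$ and vanishes as $\sigma\to\infty$. We may thus fix $\sigma\ge1$ with $I(S^n;U^n)=nr$.

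The entropy power inequality \cite[Theorem~17.7.3]{CT06} states that $e^{2h(\cdot)/n}$ is superadditive over sums of independent random $n$-vectors with densities. It gives $\sigma^2e^{2r}\ge e^{2R}+\sigma^2-1$, and hence
\begin{equation}\label{eq:epi}
(2\sigma\sinh r)^2=\sigma^2(e^{2r}-1)(1-e^{-2r})\ge(e^{2R}-1)(1-e^{-2r}).
\end{equation}
Put $c_m=\frac1nI(X_m^n;U^n)$. We have $H(X_m^n)\le nC$ and $\sum_mH(X_m^n|U^n)\ge H(S^n|U^n)\ge n(R-r)$, so that
\begin{equation}\label{eq:cbar}
\bar c:=\frac1M\sum_{m=1}^Mc_m\le C-\frac{R-r}M.
\end{equation}

Take $G^n$ from Lemma~\ref{lem:transport} and let $b_m=\frac1n\E\langle X_m^n,G^n\rangle$. The power constraint gives $\E\|G^n-b_mX_m^n/P\|^2\le n(1-b_m^2/P)$. As in the converse of the Gaussian rate-distortion theorem,
\[
nc_m\ge I(X_m^n;G^n)\ge h(G^n)-h(G^n-b_mX_m^n/P)\ge-\frac n2\log\Big(1-\frac{b_m^2}P\Big).
\]
Therefore $b_m\le\sqrt{P(1-e^{-2c_m})}$. This bound is concave in $c_m$, and so Lemma~\ref{lem:transport} yields
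\[
2\sigma\sinh r\le\sum_{m=1}^Mb_m\le M\sqrt{P(1-e^{-2\bar c})}.
\]
Squaring and using \eqref{eq:epi} and \eqref{eq:cbar} gives \eqref{eq:ub}. For $r=R$, the left side of \eqref{eq:ub} is $4\sinh^2R$, which gives \eqref{eq:sinh}.
\end{proof}

\section{Capacity of the Symmetric Gaussian C-RAN}\label{sec:main}
For real $s,\kappa>0$, define
\begin{equation}\label{eq:CP}
\mathsf C(s,\kappa)=\frac12\log\Big(1+\frac{\kappa s}M\Big),\qquad
\mathsf P(s,\kappa)=\frac{s(s+M/\kappa)}{M^2(1+s)}.
\end{equation}
For $1\le\kappa\le M$, the function $\mathsf P(s,\kappa)$ increases with $s$ and equals $P$ at
\begin{equation}\label{eq:sk}
s_\kappa=\frac12\left(M^2P-\frac M\kappa+\sqrt{\Big(M^2P-\frac M\kappa\Big)^2+4M^2P}\right).
\end{equation}
Set
\begin{equation}\label{eq:Gamma}
\Gamma_\kappa=\mathsf C(s_\kappa,\kappa).
\end{equation}
This is a smooth function of $\kappa$ with positive derivative. Since $s_M=M^2P$, we have $\Gamma_M=\Cc$.

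The other endpoint $\Gamma_1$ is the threshold $C_U$ of \cite{SKS17}. To see this, let $\rho\in(0,1)$ solve $\rho=P(1-\rho)b$ with $b=1+(M-1)\rho$. The definition in \cite{SKS17} is
\[
C_U=\frac1{2M}\log\frac{1+MPb}{(1-\rho)^{M-1}b}.
\]
The number $s=MPb=M\rho/(1-\rho)$ satisfies $1+s=b/(1-\rho)$ and $s+M=M/(1-\rho)$. Hence $s=s_1$ and $C_U=-\frac12\log(1-\rho)=\Gamma_1$.

Our upper bound on the capacity is
\begin{equation}\label{eq:Rbar}
\bar R=\begin{cases}
R^{(1)},&C<C_U,\\
\arsinh\left(\frac M2\sqrt{P(1-e^{-2C})}\right),&C_U\le C\le\Cc,\\
\Cc,&C>\Cc.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
The following hold for the symmetric Gaussian C-RAN with any $M\ge2$ and $P>0$.
\begin{enumerate}
\item[(a)] If $C=\Gamma_k$ for an integer $k\in\M$, then
\begin{equation}\label{eq:exact}
C^{(M)}=R^{(k)}=\bar R=\tfrac12\log(1+s_k).
\end{equation}
We also have $C^{(M)}=\bar R$ if $C<C_U$ or $C>\Cc$.
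\item[(b)] For every $C\ge0$,
\begin{equation}\label{eq:gap}
\max\left\{\bar R-\frac12\log\frac{25}{24},\ \sqrt{\frac89}\,\bar R\right\}\le C^{(M)}\le\bar R.
\end{equation}
Here $\frac12\log_2\frac{25}{24}<0.03$ and $\sqrt{8/9}>0.94$.
\item[(c)] If $\Gamma_k\le C<\Gamma_{k+1}$ for an integer $k\in\{1,\dots,M-1\}$, then
\begin{equation}\label{eq:gapk}
\bar R-C^{(M)}\le\frac{e^{-2C}}{8k(k+1)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Let $M=3$ and $P=3/8$, so that $s_2=3$. With links of $\frac12\log_23$ bits, the capacity is exactly one bit. The rate of \cite[Theorem~3]{SKS17} is about $0.971$ bit.
\end{remark}

\begin{remark}
The gain is larger at low power. Fix $M$ and $k$, take $C=\Gamma_k$, and let $P\to0$. Then $C^{(M)}\sim kMP/2$ and $R^{(M)}\le C\sim k^2P/2$. For the rate $R^{(1)}$, constraint \eqref{eq:lb2} forces $\nu\to1/M$, and so $R^{(1)}\le(1+o(1))MP/2$. In the limit, the capacity exceeds both $R^{(1)}$ and $R^{(M)}$ by a factor of at least $\min\{k,M/k\}$, which can be of order $\sqrt M$.
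\end{remark}

\begin{remark}
If $C=\Gamma_\kappa$ and $s_\kappa\ge M^2P/2$, the inequality $C^{(M)}\le\bar R$ can also be obtained from \cite[Theorem~4]{SKS17} with $N=0$. In that case the new ingredient is the code alone. The condition fails when $\kappa<M/2$ and $P$ is small, and Theorem~\ref{thm:ub} does not need it.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\nu\in(0,1)$ and $r\ge0$, let $\nu_r=\nu e^{-2r}/(1-\nu+\nu e^{-2r})$. Expanding $D(a\|\nu_r)$ gives the identity
\begin{equation}\label{eq:tilt}
2ar+D(a\|\nu)=D(a\|\nu_r)-\log(1-\nu+\nu e^{-2r}).
\end{equation}
From \eqref{eq:CP} we also have, for all $s,\kappa>0$,
\begin{equation}\label{eq:curve}
M^2\,\mathsf P(s,\kappa)\left(1-e^{-2\mathsf C(s,\kappa)}\right)=\frac{s^2}{1+s}=4\sinh^2\left(\tfrac12\log(1+s)\right).
\end{equation}

\emph{Step 1: The points $\Gamma_k$.}
Every $C\in[C_U,\Cc]$ equals $\Gamma_\kappa$ for one real $\kappa\in[1,M]$. Write $s=s_\kappa$ and $\alpha=\kappa/M$. By \eqref{eq:sinh} and \eqref{eq:curve}, we have $C^{(M)}\le\bar R=\frac12\log(1+s)$. The choice
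\begin{equation}\label{eq:nu}
\nu=\frac s{M^2P}=\frac{\alpha(1+s)}{1+\alpha s}
\end{equation}
makes \eqref{eq:lb1} an equality at $R=\bar R$. If $\kappa=M$, then $\nu=1$ and \eqref{eq:lb2} holds with $k=M$. If $\kappa<M$, then $1-\nu+\nu e^{-2\bar R}=1/(1+\alpha s)=e^{-2C}$ and $\nu_{\bar R}=\alpha$. Identity \eqref{eq:tilt} becomes
\begin{equation}\label{eq:penalty}
2a\bar R+D(a\|\nu)=2C+D(a\|\alpha).
\end{equation}
When $\kappa$ is an integer, we may take $a=\alpha$, and \eqref{eq:lb2} holds. This proves \eqref{eq:exact}.

Since $P$ was arbitrary, we have shown the following fact for every $s>0$ and $j\in\M$:
\begin{equation}\label{eq:fact}
\text{with links $\mathsf C(s,j)$ and power $\mathsf P(s,j)$, the capacity is $\tfrac12\log(1+s)$.}
\end{equation}

\emph{Step 2: The outer intervals.}
The case $C>\Cc$ is contained in \eqref{eq:trivial}. Suppose that $C<C_U$. By Theorem~\ref{thm:lb}, it suffices to show that $0<R<C^{(M)}$ implies $R\le R^{(1)}$.

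Put $s=e^{2R}-1$ and $\nu=s/(M^2P)$. Capacity is nondecreasing in $C$, so Step~1 gives $s\le s_1$, that is, $\mathsf P(s,1)\le P$. This says that $\nu\le(1+s)/(M+s)$, and hence $\nu<1$ and $\nu_R\le1/M$. We may write \eqref{eq:ub} as
\begin{equation}\label{eq:ub2}
2C\ge\frac{2(R-r)}M-\log(1-\nu+\nu e^{-2r}),\qquad0<r\le R.
\end{equation}
There are two cases.
\begin{itemize}
\item If $\nu>1/M$, choose $r\in(0,R]$ with $\nu_r=1/M$. Then \eqref{eq:tilt} and \eqref{eq:ub2} give $2C\ge2R/M+D(\frac1M\|\nu)$. Thus \eqref{eq:lb1} and \eqref{eq:lb2} hold with $k=1$.
\item If $\nu\le1/M$, let $r\to0$ in \eqref{eq:ub2} to get $R\le MC$. Then \eqref{eq:lb1} and \eqref{eq:lb2} hold with $k=1$ and with $1/M$ in place of $\nu$.
\end{itemize}
This completes part (a) and the upper bound in \eqref{eq:gap}.

\emph{Step 3: Time sharing.}
Now let $C=\Gamma_\kappa$ with $1\le\kappa<M$, and put $k=\lfloor\kappa\rfloor$, $s=s_\kappa$ and
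\[
\lambda=1+\frac{e^{-2C}}{4k(k+1)}\le\frac98.
\]
Define $R'=\frac12\log(1+s')$ by $\sinh R'=\lambda^{-1/2}\sinh\bar R$, so that $0<s'<s$. We claim that $C^{(M)}\ge R'$.

Let $\kappa'=\kappa s/s'>\kappa$. Then $\mathsf C(s',\kappa')=C$, and \eqref{eq:curve} gives $\mathsf P(s',\kappa')=P/\lambda$. If $\kappa'\ge M$, then $R'\le C\le\Cc$ and the claim follows from \eqref{eq:trivial}. Otherwise write $\kappa'=j+\theta$ with an integer $j\in[k,M-1]$ and $0\le\theta<1$. Use a code from \eqref{eq:fact} with parameters $(s',j)$ for a fraction $1-\theta$ of the block, and one with parameters $(s',j+1)$ for the rest. Both support every rate below $R'$. By concavity of $\mathsf C(s',\cdot)$, the average link rate is at most $C$. Moreover,
\[
\frac{1-\theta}j+\frac\theta{j+1}=\frac1{\kappa'}\Big(1+\frac{\theta(1-\theta)}{j(j+1)}\Big),\qquad\frac{M/\kappa'}{s'+M/\kappa'}=e^{-2C}.
\]
The average power is therefore
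\[
\mathsf P(s',\kappa')\Big(1+e^{-2C}\frac{\theta(1-\theta)}{j(j+1)}\Big)\le\frac P\lambda\cdot\lambda=P,
\]
which proves the claim.

Concavity of $\arsinh$ on $[0,\infty)$ gives $R'\ge\lambda^{-1/2}\bar R\ge\sqrt{8/9}\,\bar R$. Next, we have $\frac12\log\lambda=\int_{R'}^{\bar R}\coth x\,dx$, and the integrand is at least $\coth\bar R=(s+2)/s$. Hence
\begin{equation}\label{eq:ts}
\bar R-C^{(M)}\le\frac s{2(s+2)}\log\Big(1+\frac{e^{-2C}}{4k(k+1)}\Big),
\end{equation}
which implies \eqref{eq:gapk}.

\emph{Step 4: The additive constant.}
The right side of \eqref{eq:ts} is at most $\frac12\log\frac{25}{24}$ in each of the following cases.
\begin{itemize}
\item If $k\ge2$, then $\lambda\le25/24$.
\item If $s\le1$, it is at most $\frac16\log\frac98$, and $\frac98\le(\frac{25}{24})^3$.
\item If $M=2$, then $e^{-2C}\le2/(s+2)$. It is therefore at most $s/(8(s+2)^2)\le\frac1{64}$, whereas $\frac12\log\frac{25}{24}\ge\frac1{50}$.
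\end{itemize}
The remaining case is $M\ge3$, $1\le\kappa<2$ and $s>1$. Appendix~\ref{ap:const} treats it with Theorem~\ref{thm:lb} and a smaller $\nu$ than in \eqref{eq:nu}.
\end{proof}

\begin{remark}
By \eqref{eq:penalty}, at $C=\Gamma_\kappa$ with $\kappa<M$ we have $\bar R-C^{(M)}\le\frac M{2k}D(\frac kM\|\frac\kappa M)$ for every $k\in\M$. For fixed $M$, $P$ and $k<M$, the gap is thus $O((C-\Gamma_k)^2)$ as $C\to\Gamma_k$.
\end{remark}

\section{Concluding Remarks}
For the symmetric Gaussian C-RAN with one receiver, Marton's coding and full message sharing are the two ends of a family of $M$ schemes, each of which is optimal at its own link capacity. With time sharing, the family comes within $0.03$ bit and within six percent of the capacity for all parameters. Equation \eqref{eq:penalty} shows where the remaining gap comes from: the upper bound is the lower bound evaluated at a real sharing order $\kappa$, whereas the code needs an integer. The exact capacity at non-integer $\kappa$ is not determined here.

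\appendices
\section{Analysis of the Achievable Scheme}\label{ap:ach}
Assume \eqref{eq:B}. Decrease $d$ slightly so that $\E X_m^2<P$. This leaves every $I_j$ unchanged, and \eqref{eq:B} still holds by continuity.

Let $p$ denote the $n$-fold product density of $(V_\M,Y)$ and its marginals. We omit the superscript $n$ and define
\[
\imath_\S(v)=\log\frac{p(v_\S)}{\prod_{j\in\S}p(v_j)},\qquad
\jmath_\S(v,y)=\log\frac{p(v_\M,y)}{p(v_\S,y)\prod_{j\notin\S}p(v_j)}.
\]
For $|\S|=j$, their means under $p$ are $nI_j$ and $nE_j$, where
\[
E_j=(M-j)h(V_1)-h(V_{j+1},\dots,V_M|V_1,\dots,V_j,Y).
\]
In particular, $E_0=I(V_\M;Y)+I_M$. The law of $(V_\M,Y)$ is invariant under permutations of $\M$. Hence $h(V_i|V_1,\dots,V_{i-1})$ and $h(V_i|V_1,\dots,V_{i-1},Y)$ are nonincreasing in $i$. The chain rule and \eqref{eq:B} give
\begin{equation}\label{eq:han}
I_j\le\frac jMI_M\le jB\quad(0\le j\le M),\qquad E_j\ge\frac{M-j}ME_0>(M-j)B\quad(0\le j<M).
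\end{equation}
These are the symmetry reductions of \cite[Appendix~B]{SKS17}.

Fix a small $\epsilon>0$. For $\B\subseteq\M$, call $v_\B$ \emph{jointly typical} if $|\imath_\S(v)-nI_{|\S|}|\le n\epsilon$ for all $\S\subseteq\B$. Write $v(t)$ for the codewords indexed by $t$. The tuple $t$ passes the \emph{decoding test} if $\jmath_\S(v(t),y)\ge n(E_{|\S|}-\epsilon)$ for all $\S\subsetneq\M$.

We avoid a covering lemma by planting the transmitted tuple, a device related to the stochastic encoder of \cite{YAG13}. Draw $T$ uniformly from $\{1,\dots,L\}^M$, and draw the codewords $v(T)$ jointly from $p(v_\M)$. Draw every other codeword independently from its marginal density. Let $\mathcal C$ be the collection of codebooks, and let $Y^n=\sum_jv_j(T_j)+Z^n$. The density of $\mathcal C$ with respect to the law of fully independent codewords is
\[
\Lambda(\mathcal C)=L^{-M}\sum_te^{\imath_\M(v(t))},
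\]
and Bayes' rule gives
\begin{equation}\label{eq:post}
\Pr(T=t\,|\,\mathcal C)=\frac{e^{\imath_\M(v(t))}}{L^M\Lambda(\mathcal C)}.
\end{equation}

If $\epsilon$ is small enough, each of the following bad events has vanishing probability.
\begin{itemize}
\item The codewords $v(T)$ are not jointly typical, or one of the resulting relay signals has energy above $nP$, or $T$ fails the decoding test. Here the law of large numbers applies.
\item A tuple $t\ne T$ passes the decoding test. Condition on $T$, and suppose that $t$ agrees with $T$ exactly on $\S$. Then $(v(t),Y^n)$ has density $p(v_\M,y)e^{-\jmath_\S(v,y)}$, so $t$ passes with probability at most $e^{-n(E_{|\S|}-\epsilon)}$. There are at most $L^{M-|\S|}$ such tuples, and the union bound vanishes by \eqref{eq:han}.
\item Some list $\mathcal L_m$ has more than $e^{nC}$ entries. If $t_{\B_m}$ agrees with $T$ exactly on $\S\subseteq\B_m$, its codewords have density $p(v_{\B_m})e^{\imath_\S(v)-\imath_{\B_m}(v)}$. They are jointly typical with probability at most $e^{-n(I_k-I_{|\S|}-2\epsilon)}$. By \eqref{eq:han}, we have $e^{nI_j}\le L^j$, and so
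\[
\E|\mathcal L_m|\le\sum_{\S\subseteq\B_m}L^{k-|\S|}e^{-n(I_k-I_{|\S|}-2\epsilon)}\le2^kL^ke^{-n(I_k-2\epsilon)}.
\]
Now apply Markov's inequality and $kB-I_k<C$.
\item $\Lambda(\mathcal C)<e^{-n\epsilon}$. Since $\Lambda$ is the density of $\mathcal C$ with respect to a probability measure, this event has probability at most $e^{-n\epsilon}$.
\end{itemize}

Let $\delta_n>0$ bound the probability of the union of these events, with $\delta_n\to0$, and take $n$ so large that $2\delta_n<1$. Fix a realization of $\mathcal C$ for which the conditional probability of the union is at most $\delta_n$. Call $t$ \emph{good} if this probability, further conditioned on $T=t$, is at most $2\delta_n$. By Markov's inequality, the good tuples have total mass at least $1/2$ under \eqref{eq:post}.

An event determined by $(\mathcal C,T)$ has conditional probability zero or one. Thus the lists have at most $e^{nC}$ entries and $\Lambda(\mathcal C)\ge e^{-n\epsilon}$. For the same reason, every good $t$ has jointly typical codewords and meets the power limit, and in particular $t_{\B_m}\in\mathcal L_m$ for all $m$. By \eqref{eq:post}, a good tuple has mass at most $e^{-n(MB-I_M-2\epsilon)}$. The number of good tuples is therefore at least
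\[
\tfrac12e^{n(MB-I_M-2\epsilon)}\ge\lceil e^{nR}\rceil
\]
for small $\epsilon$ and large $n$. Assign distinct good tuples to the messages. Given $(\mathcal C,T)$, the law of $Y^n$ is that of the true channel output, so every message has error probability at most $2\delta_n$.

\section{Proof of Lemma~\ref{lem:transport}}\label{ap:transport}
We use the triangular map that appears in Talagrand's proof of the Gaussian transportation inequality \cite{Ta96} and in Rioul's proof of the entropy power inequality \cite{Ri17}. Dividing $S^n$ and $U^n$ by $\sigma$, we may assume that $\sigma=1$.

Fix $i$ and condition on $U^{i-1}=u^{i-1}$. Under this conditioning, $Z_i$ is still standard normal and independent of $S_i$. The distribution function and density of $U_i$ are
\[
F(u)=\E\,\Phi(u-S_i),\qquad f(u)=\E\,\varphi(u-S_i).
\]
Let $g=\Phi^{-1}\circ F$ and $G_i=g(U_i)$. Then $G_i$ is standard normal for every value of $u^{i-1}$. As $G^{i-1}$ is a function of $U^{i-1}$, the vector $G^n$ is standard Gaussian.

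The map $g$ is a smooth increasing bijection of $\mathbb R$, and $|g(u)-u|$ is bounded by the largest value of $|S_i|$. The function $\psi=\varphi\circ\Phi^{-1}$ is concave because $\psi''=-1/\psi$. Jensen's inequality gives
\[
f(u)=\E\,\psi(\Phi(u-S_i))\le\psi(F(u))=\varphi(g(u)).
\]
Hence $0<g'(u)=f(u)/\varphi(g(u))\le1$, which is a one-dimensional instance of Caffarelli's contraction theorem \cite{Ca00}. Put $A_i=-\log g'(U_i)\ge0$.

Both $g$ and $g^{-1}$ grow linearly, so Gaussian integration by parts has no boundary terms. It gives
\[
\E[Z_iG_i]=\E\,g'(U_i)=\E\,e^{-A_i},\qquad
\E[U_iG_i]=\E[g^{-1}(G_i)G_i]=\E\,(g^{-1})'(G_i)=\E\,e^{A_i}.
\]
Subtracting and averaging over $U^{i-1}$, we find $\E[S_iG_i]=2\,\E\sinh A_i$. Since $A_i=\log\varphi(G_i)-\log f(U_i)$, we also have
\[
\sum_{i=1}^n\E A_i=\sum_{i=1}^nh(U_i|U^{i-1})-\frac n2\log(2\pi e)=I(S^n;U^n)=nr.
\]
The function $\sinh$ is convex on $[0,\infty)$, and a second use of Jensen's inequality gives $\E\langle S^n,G^n\rangle\ge2n\sinh r$.

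\section{The Remaining Case of Theorem~\ref{thm:main}}\label{ap:const}
Let $M\ge3$ and $C=\Gamma_\kappa$, where $1\le\kappa<2$ and $s=s_\kappa>1$. Put $\alpha=\kappa/M$ and $u=4/25$, and choose
\[
R=\bar R-\frac12\log\frac{25}{24},\qquad\nu=\frac{\alpha(1+s-u)}{1+\alpha s}\in(0,1).
\]
We show that $R$ and $\nu$ satisfy Theorem~\ref{thm:lb} with $a=j/M$ for $j=1$ or $j=2$. Constraint \eqref{eq:lb1} holds because
\[
1+M^2P\nu=(1+s)\Big(1-\frac{us}{(1+s)^2}\Big)\ge(1+s)\Big(1-\frac u4\Big)=\frac{24}{25}(1+s)=e^{2R}.
\]
For \eqref{eq:lb2}, use $e^{2C}=1+\alpha s$ and $1-\nu=(1-\alpha+\alpha u)/(1+\alpha s)$ to write
\[
2C-D(a\|\nu)-2aR=a\log\frac{\alpha(1+s-u)}{a\,e^{2R}}+(1-a)\log\frac{1-\alpha+\alpha u}{1-a}.
\]
Since $s>1$, we have $(1+s-u)e^{-2R}\ge\frac{25}{24}(1-\frac u2)=\frac{23}{24}$. Thus $M$ times the last display is at least
\begin{equation}\label{eq:F}
j\log\frac{23\kappa}{24j}+(M-j)\log\frac{M-21\kappa/25}{M-j}.
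\end{equation}
The second term has the form $x\log(1+c/x)$ with $x=M-j$ and $c=j-21\kappa/25>-x$. Its derivative in $x$ is $\log(1+y)-y/(1+y)\ge0$, where $y=c/x$. It therefore suffices to show that \eqref{eq:F} is nonnegative for $M=3$. Call this function $F_j(\kappa)$. It is concave in $\kappa$, and
\begin{align*}
e^{F_1(1)}&=\tfrac{23}{24}\left(\tfrac{27}{25}\right)^2>1,&
e^{F_1(5/3)}&=\tfrac{115}{72}\left(\tfrac45\right)^2=\tfrac{46}{45}>1,\\
e^{F_2(5/3)}&=\left(\tfrac{115}{144}\right)^2\tfrac85=\tfrac{2645}{2592}>1,&
e^{F_2(2)}&=\left(\tfrac{23}{24}\right)^2\tfrac{33}{25}>1.
\end{align*}
Hence \eqref{eq:lb2} holds with $j=1$ for $1\le\kappa\le5/3$, and with $j=2$ for $5/3\le\kappa<2$. This completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{ZG11} R. Zakhour and D. Gesbert, ``Optimized data sharing in multicell MIMO with finite backhaul capacity,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~12, 2011.
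\bibitem{DY14} B. Dai and W. Yu, ``Sparse beamforming and user-centric clustering for downlink cloud radio access network,'' \emph{IEEE Access}, vol.~2, pp.~1326--1339, 2014.
\bibitem{PSSS13} S.-H. Park, O. Simeone, O. Sahin, and S. Shamai, ``Joint precoding and multivariate backhaul compression for the downlink of cloud radio access networks,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~22, pp.~5646--5658, 2013.
\bibitem{LK14} N. Liu and W. Kang, ``A new achievability scheme for downlink multicell processing with finite backhaul capacity,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014, pp.~1006--1010.
\bibitem{WWZ16} C.-Y. Wang, M. Wigger, and A. Zaidi, ``On achievability for downlink cloud radio access networks with base station cooperation,'' arXiv:1610.09407.
\bibitem{GHK19} S. Ganguly, S.-E. Hong, and Y.-H. Kim, ``On the capacity regions of cloud radio access networks with limited orthogonal fronthaul,'' arXiv:1912.04483.
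\bibitem{TK07} D. Traskov and G. Kramer, ``Reliable communication in networks with multi-access interference,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007, pp.~343--348.
\bibitem{KLC15} W. Kang, N. Liu, and W. Chong, ``The Gaussian multiple access diamond channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp.~6049--6059, 2015.
\bibitem{SK16} S. Saeedi Bidokhti and G. Kramer, ``Capacity bounds for diamond networks with an orthogonal broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, pp.~7103--7122, 2016.
\bibitem{SKS17} S. Saeedi Bidokhti, G. Kramer, and S. Shamai, ``Capacity bounds on the downlink of symmetric, multi-relay, single receiver C-RAN networks,'' arXiv:1702.01828; also \emph{Entropy}, vol.~19, art.~610, 2017. Numbering refers to the arXiv version.
\bibitem{DSS22} M. Dikshtein, S. Saeedi Bidokhti, and S. Shamai, ``Bounds on the capacity of the multiple access diamond channel with cooperating base-stations,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022; arXiv:2205.01748.
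\bibitem{Oz80} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, pp.~1909--1921, 1980.
\bibitem{BWO20} Y. Bai, X. Wu, and A. \"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' arXiv:2008.10249.
\bibitem{CT06} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{YAG13} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.
\bibitem{Ta96} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp.~587--600, 1996.
\bibitem{Ri17} O. Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.
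\bibitem{Ca00} L. A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Commun. Math. Phys.}, vol.~214, pp.~547--563, 2000.
\end{thebibliography}
\end{document}
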